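# Adaptive Observers That Converge for All Inputs Can Be Replaced by a Fixed Linear Filter for SISO Systems with Non-Flat, Non-Composite Rational Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers recover the physical state of an overparametrized linear system when a regressor is finitely exciting. This paper asks what adaptation can achieve without excitation. The plant is observable, has one input and one output, and depends rationally on parameters from an open set. The observer is an arbitrary mapping of the measured signals. It is proved that if some observer reconstructs a state functional on all trajectories, then so does one parameter-free linear filter, unless the uncertain transfer function has one of two structures, called flat and composite. The filter may differentiate its inputs, but it is proper if the observer tolerates bounded noise. Both exceptions occur, and the second disappears when the convergence rate is assignable. If convergence is required only on bounded trajectories, the same parameter-free relation between transfer functions follows either from a common exponential rate, with the same exceptions, or from an explicit rank hypothesis.

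## I. Introduction

The adaptive observers of Carroll and Lindorff [1], Lüders and Narendra [2] and Kreisselmeier [3] estimate the parameters of a linear plant together with the state of a canonical realization. Their state estimates converge under persistent excitation. Glushchenko and Lastochkin [4] recovered the physical state of a plant with unknown physical parameters under finite excitation. In [5], [6] they also recovered a disturbance generated by a known exosystem. These designs identify the parameters on the way to the state, and excitation is needed for that step.

It is natural to ask whether excitation can be dropped when only the state, or one of its coordinates, is wanted. Sufficient conditions of passivity type are known [7], [8]. The parameters must act through a channel that is minimum phase and has relative degree one. Under such conditions, however, a non-adaptive unknown-input observer also exists [9], [10]. Necessary conditions are available within the class of linear observers, in the theories of parameter-invariant observers [11] and of simultaneous observation of finitely many plants [12]–[14]. To the best of the author's knowledge, it has not been asked whether adaptation enlarges the set of physical variables that can be reconstructed without excitation.

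This paper answers that question for the systems of [5] with rational parameter dependence. For observers that converge on all trajectories, it does not, outside two classes of transfer functions. Neither class can be removed from the statement. Versions for bounded trajectories are also obtained.

Throughout, $k=\mathbb R(s)$, $\partial=d/dt$, $\nabla$ is the row gradient in $\theta\in\mathbb R^m$, and $F^*(s,\theta)=F(-s,\theta)$. Two definitions are needed.

**Definition 1.** *Let $W\in\mathbb R(s,\theta)\setminus k$, and consider representations*

$$W=g(K),\qquad g\in k(w),\quad K\in\mathbb R(s,\theta).\tag{1}$$

*The function $W$ is called*

- ***composite*** *if (1) holds with $\deg_w g\ge2$;*
- ***flat*** *if (1) holds with $\deg_w g=1$ and $K\in\mathbb R(\theta)[s]$;*
- ***static*** *if (1) holds with $\deg_w g=1$ and $K\in\mathbb R(\theta)$.*

A composite plant is a known network containing several copies of the same uncertain block. A flat plant contains one uncertain block, which is a differential operator. A static plant is a flat one whose block is a single gain.

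**Definition 2.** *An observer is any mapping, independent of $\theta$, that assigns a signal $\hat z$ to each smooth record $(u,y)$ on $[0,\infty)$.*

Causality, continuity and finite dimension are not required, so the necessary conditions below apply to every design.

## II. Problem Statement

As in [5], consider the system and exosystem

$$\begin{aligned}\dot x&=A(\theta)x+B(\theta)u+D(\theta)\delta,& y&=C^{\rm T}x,\\ \dot x_\delta&=\mathcal A_\delta x_\delta,&\delta&=h_\delta^{\rm T}x_\delta,\end{aligned}\tag{2}$$

where $x\in\mathbb R^n$, the signals $u,y,\delta$ are scalar, and $u$ is smooth. The initial states are unknown, and the exosystem may be absent. The variable to be reconstructed is

$$z=E^{\rm T}(\theta)x+E_\delta^{\rm T}x_\delta\in\mathbb R.$$

Vectors are treated entry by entry. Define

$$\begin{gathered}T=(sI-A)^{-1}B,\qquad W=C^{\rm T}T,\qquad V=E^{\rm T}T,\\ a=\det(sI-A),\qquad b=aW,\qquad h=aV.\end{gathered}\tag{3}$$

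The following assumptions are in force in all statements.

**Assumption 1.** *The parameter $\theta$ ranges over a nonempty open set $\Theta\subset\mathbb R^m$. The mappings $A,B,D,E$ are rational and have no poles in $\Theta$. The pair $(C^{\rm T},A(\theta))$ is observable for some $\theta\in\Theta$.*

**Assumption 2.** *The function $W$ depends on $\theta$.*

The set $\Theta$ may be arbitrarily small, and identifiability is not assumed. With $\tilde z=\hat z-z$, four requirements are considered. Each refers to all $\theta\in\Theta$ and involves no excitation.

- **R1.** Some observer gives $\tilde z\to0$ on every trajectory with bounded $u,x,x_\delta$.
- **R2.** For some $\lambda>0$, some observer gives $\tilde z=O(e^{-\lambda t})$ on every bounded trajectory.
- **R3.** Some observer gives $\tilde z\to0$ on every trajectory.
- **R4.** For every $\lambda>0$, some observer gives $\tilde z=O(e^{-\lambda t})$ on every trajectory.

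The implied constants may depend on the trajectory. R4 implies R2 and R3, and each of these implies R1. R2 is the state-estimation goal of [5] with a common rate and without excitation. R3 and R4 are the usual properties of a Luenberger observer.

An observer is *noise-tolerant* if for each $\theta$ there are $\varepsilon,M>0$ with the following property. On every bounded trajectory, replacing $y$ by $y+\nu$, with $\nu$ smooth and $|\nu|\le\varepsilon$, gives $\limsup_{t\to\infty}|\tilde z|\le M$.

**Goal.** Determine when these requirements force the parameter-free relation

$$V(s,\theta)=\alpha(s)+\beta(s)W(s,\theta),\qquad\alpha,\beta\in k,\tag{4}$$

and when the observer can be replaced by the fixed filter

$$\chi(\partial)\hat z=N_u(\partial)u+N_y(\partial)y.\tag{5}$$

Here $\chi$ is the monic least common denominator of $\alpha$ and $\beta$, $N_u=\chi\alpha$ and $N_y=\chi\beta$.

## III. Main Result

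Relation (4) is derived first. It is then shown that filter (5) converges, also in the presence of the disturbance. All proofs are collected in the Appendix.

### A. Parametrization

Inputs consisting of one mode already restrict the dependence of $V$ on $\theta$.

**Lemma 1.** *Under R1, $\nabla V$ is a linear combination of $\nabla W$ and $\nabla W^*$ over $\mathbb R(s,\theta)$. Under R2 or R3, it is a multiple of $\nabla W$.*

The next lemma is a two-plant condition of the kind used in simultaneous observation [12], [13].

**Lemma 2.** *Let $\theta,\theta'\in\Theta$ and $W(\cdot,\theta)\ne W(\cdot,\theta')$. Let $\alpha_{\theta\theta'},\beta_{\theta\theta'}\in k$ be the unique functions for which (4) holds at these two points. Under R3 their poles have negative real parts. Under R4 they are polynomials.*

Thus, under R3, every pair of plants has its own stable filter. The main difficulty is to show that this filter does not depend on the pair.

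**Theorem 1.** *Suppose that either R4 holds, or $W$ is not composite and one of R2, R3 holds.*

*(i) If $W$ is not flat, then (4) holds.*

*(ii) Let $W$ be flat and not static, with $W=(g_0+g_1K)/(g_2+g_3K)$, $g_i\in k$ and $K\in\mathbb R(\theta)[s]$. Then*

$$V=\frac{Q(K)}{g_2+g_3K}\quad\text{for some polynomial }Q\in k[w].\tag{6}$$

The two exceptions can be excluded by elementary computations. Call an irreducible polynomial in $\mathbb R[s,\theta]$ *mixed* if it involves both $s$ and $\theta$.

**Proposition 1.** *Write $W=q/p$ with coprime $p,q\in\mathbb R[s,\theta]$, and put $(n_1,\dots,n_m)=p\nabla q-q\nabla p$.*

*(i) $W$ is flat if and only if $\mu p+\nu q$ is a nonzero function of $\theta$ alone for some $\mu,\nu\in k$.*

*(ii) If the $n_i$ have no common mixed factor and some ratio $n_i/n_j$ depends on $s$, then $W$ is not composite.*

In particular, plants with known poles or known zeros are flat.

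The weakest requirement R1 needs a different argument, because Lemma 1 then allows $V$ to depend on $W^*$ as well. Write $a=a_e(s^2)+sa_o(s^2)$, and similarly for $b$. Put

$$v(\sigma,\theta)=\operatorname{col}\{a_e,a_o,b_e,b_o\},\qquad J=[\,v\ \ \nabla v\,],\qquad d_j=\deg_\sigma v_j.$$

**Hypothesis 1.** *All $d_j\ge1$. For some $\theta_0\in\Theta$, the matrix $J(\sigma,\theta_0)$ has rank 4 for every $\sigma\in\mathbb C$, and so does $\lim_{\sigma\to\infty}\operatorname{diag}\{\sigma^{-d_j}\}J(\sigma,\theta_0)$.*

This says that $J(\cdot,\theta_0)$ is a minimal basis in the sense of Forney [15], with positive row degrees $d_j$. It is checked at a single parameter value.

**Theorem 2.** *If R1 and Hypothesis 1 hold, then (4) holds.*

### B. Observation

Relation (4) says nothing about the disturbance or about uncontrollable modes. Nevertheless, filter (5) copes with both whenever any observer does.

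**Theorem 3.** *Let (4) hold.*

*(i) Under R3, $\chi$ is Hurwitz. The error of (5) decays exponentially on every trajectory, for every initial state of the filter.*

*(ii) Under R4, $\chi=1$ and $z=\alpha(\partial)u+\beta(\partial)y$ on every trajectory.*

*(iii) If a noise-tolerant observer meets R3, then $\alpha$ and $\beta$ are proper, and (5) is noise-tolerant.*

Theorems 1 and 3 together give the central statement.

**Corollary 1.** *Let $W$ be neither flat nor composite. Then some observer reconstructs $z$ on all trajectories if and only if a fixed filter (5) with Hurwitz $\chi$ does. Some noise-tolerant observer does so if and only if a fixed proper stable filter does.*

For $z=\delta$ one has $V=0$, so (4) holds and (5) reads $\hat z=0$. Theorem 3 therefore settles the disturbance part of the problem of [5] under R3, with no exceptional plants.

**Corollary 2.** *The disturbance $\delta$ satisfies R3 if and only if $\delta\to0$ for every initial state of the exosystem.*

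Finally, suppose that each physical parameter acts in one place:

$$[A(\theta)\ \ B(\theta)]=[A_0\ \ B_0]+\sum_{i=1}^m\theta_iP_ic_i^{\rm T},\tag{7}$$

with nonzero $P_i\in\mathbb R^n$ and $c_i\in\mathbb R^{n+1}$. Put $\varphi_i=c_i^{\rm T}\operatorname{col}\{T,1\}$. For such plants, flat and composite ones included, the conditions of [7]–[10] are necessary in the following sense.

**Theorem 4.** *Let (7) hold, and let $(A(\theta),B(\theta))$ be controllable for some $\theta\in\Theta$. Let the requirements below apply to all entries of $x$.*

*(i) Under R2 or R3, all $P_i$ are parallel to one vector $P\neq0$.*

*(ii) Under R1, the $P_i$ span at most a plane. They are parallel if, moreover, $m\ge3$ and no ratio $\varphi_i/\varphi_j$ with $i\ne j$ is even in $s$.*

*(iii) Under R3, the determinant of*

$$S(s)=\begin{bmatrix}sI-A_0&-P\\C^{\rm T}&0\end{bmatrix}$$

*is Hurwitz. If the observers are also noise-tolerant, then $C^{\rm T}P\ne0$.*

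**Remark.** R3 often follows from a guarantee stated for bounded trajectories. Suppose that every plant is stabilizable, the exosystem has bounded trajectories, and the observer is causal. Suppose also that its error bound tends to zero and depends only on $\theta$ and the initial states. Every finite piece of a trajectory extends to a bounded trajectory, so the same bound holds on all trajectories.

## IV. Examples

In all examples the disturbance is zero.

**Example 1 (the plant of [5]).** With $\kappa=(\theta_1+\theta_2,\theta_2,\theta_3)$, the plant is

$$\dot x_1=\kappa_1x_2,\qquad\dot x_2=\kappa_2(x_3-x_1),\qquad\dot x_3=\kappa_3(u-x_2),\qquad y=x_3.$$

It has the form (7) in $\kappa$, with three independent vectors $P_i$. By Theorem 4, even R1 fails for $x$ on every open set $\Theta$. For instance, the record $u=-2\sin t$, $y=\cos t$ is produced both by

$$\theta=(1,1,1),\qquad x=(2\cos t,\,-\sin t,\,\cos t),$$

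and by

$$\theta=(2,1,\tfrac23),\qquad x=(\tfrac32\cos t,\,-\tfrac12\sin t,\,\cos t).$$

So no redesign of the observer in [5] can work for this plant without some excitation condition.

**Example 2 (free coefficients).** Let $\theta$ consist of all coefficients of $a=s^n+\dots+a_0$ and $b=b_rs^r+\dots+b_0$, where $1\le r<n$. The $n_i$ include $a$ and $-b$, so $W$ is not composite. If $\mu a+\nu b$ is independent of $s$, then so are its derivatives $\mu,s\mu,\nu,s\nu$ in $a_0,a_1,b_0,b_1$. Hence $\mu=\nu=0$, and $W$ is not flat. For $r\ge3$, Hypothesis 1 holds too: the constant coefficients give a block $I_4$ in $J$, and the leading coefficients give rank 4 at infinity.

Thus R2, R3, or R1 with $r\ge3$, implies $h=\alpha a+\beta b$. Differentiation in $a_0,b_0,b_r$ shows that $\alpha,\beta$ are polynomials with $\deg\beta<n-r$. Then $\deg h<n$ gives $\alpha=0$. Only fixed combinations of $y,\dots,y^{(n-r-1)}$ can be reconstructed.

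The remaining examples use minimal realizations and the following standard model-falsification observer. Let $S_t$ be the set of $\theta\in\Theta$ with $a(\partial)y=b(\partial)u$ on $[0,t]$. Choose $\theta'\in S_t$ by a rule that depends only on this set. Output the value $z'(t)$ of the model $\theta'$ matched to the record.

The sets $S_t$ are preimages of decreasing affine subspaces of the coefficient space, so they are constant for large $t$. The error of this causal observer is therefore eventually $z'-z$, for two trajectories with the same record. Primes refer to the second trajectory.

**Example 3 (flat, not composite).** Let $K=\theta_1+\theta_2s$, $W=1/(s^3+K)$, and

$$z=K(\partial)^2y=\theta_1^2y+2\theta_1\theta_2\dot y+\theta_2^2\ddot y.$$

Here $n_1=-1$ and $n_2=-s$, so $W$ is not composite. Equal records give $Ky=K'y$, whence

$$K^2y=KK'y=K'Ky=K'^2y.$$

Thus R4 holds. However, $V=(1-s^3W)^2/W$ violates (4). Testing with $u=e^{st}$ for large real $s$ shows that a fixed linear filter meeting R3 would force (4). So no such filter exists.

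**Example 4 (composite, not flat).** Let $q=s+\theta_1$ and $p=s+\theta_2$, with $\theta_1>1>\theta_2>0$. Consider the cascade with state $(\xi,z,y)$ given by

$$\dot\xi=-\xi+u,\qquad p(\partial)z=q(\partial)\xi,\qquad p(\partial)y=q(\partial)z.$$

With $K=q/p$, one has $W=K^2/(s+1)$ and $V=K/(s+1)$, so (4) fails. If $\mu(s+1)p^2+\nu q^2$ is independent of $s$, differentiation in $\theta_1$ and $\theta_2$ gives $\mu=\nu=0$. Hence $W$ is not flat.

For equal records,

$$(pq'+p'q)(\partial)(z-z')=(qq')(\partial)(\xi-\xi'),\qquad(\partial+1)(\xi-\xi')=0.$$

The quadratic $pq'+p'q$ has positive coefficients, so R3 holds. By Theorem 1, R4 fails.

**Example 5 (R1 is weaker).** For $\ddot y+\theta_2\dot y+\theta_1y=u$, take the spring force $z=\theta_1y$. Equal records give

$$(\theta_2-\theta_2')\dot y+(\theta_1-\theta_1')y=0.$$

If $\theta_1\ne\theta_1'$, every bounded solution of this equation tends to zero. Otherwise $z=z'$. Hence R1 holds, although $\nabla V$ and $\nabla W$ are independent and (6) fails. So R1 cannot replace R2 in Theorem 1, and Hypothesis 1 cannot be dropped from Theorem 2.

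## V. Conclusion

For observable SISO plants whose rational parametrization is neither flat nor composite, every physical variable that can be reconstructed on all trajectories can be reconstructed without adaptation. In contrast to [7], [8], the conditions obtained are necessary. In contrast to [11]–[14], the linearity of the observer is a conclusion.

Several questions remain. The form (6) is only necessary, and the variables satisfying R3 for composite plants are not classified. Under R1 or R2 alone, no stability of (5) is claimed. Systems with several outputs are not treated.

## Appendix

One fact is used repeatedly. If $F\in\mathbb R(s,\theta)$ is a polynomial in $s$ for all $\theta$ in a nonempty open set, then $F\in\mathbb R(\theta)[s]$, and any common degree bound persists. Indeed, the corresponding derivative in $s$ vanishes on an open set, hence identically.

### A. Proof of Lemma 1

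Let $I=(-\lambda,0)$ under R2 and $I=(0,1)$ under R3. If $s\in I$ and $a(s,\theta)\ne0$, then

$$u=e^{st},\qquad x=T(s,\theta)e^{st},\qquad x_\delta=0$$

is a trajectory covered by the requirement. If $W(s,\theta)=W(s,\theta')$, the two records coincide. Then $(V(s,\theta)-V(s,\theta'))e^{st}$ is a difference of two errors, which forces $V(s,\theta)=V(s,\theta')$.

So $V(s,\cdot)$ is constant on the level sets of $W(s,\cdot)$. The gradients are therefore parallel on the nonempty open subset of $I\times\Theta$ where $a\ne0$ and $\nabla W\ne0$. Their $2\times2$ minors are rational, so they vanish identically.

Under R1, use the real parts of these trajectories with $s=i\omega\ne0$. Again $V(i\omega,\cdot)$ is constant on the level sets of $W(i\omega,\cdot)$, now viewed as a map into $\mathbb R^2$. Let $r$ be the rank of $\nabla W,\nabla W^*$ over $\mathbb R(s,\theta)$. Since $W^*=\overline W$ on the imaginary axis, this map has rank $r$ on a nonempty open set of $(\omega,\theta)$.

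There, by the constant rank theorem, $\nabla V$ annihilates the common kernel of $\nabla W$ and $\nabla W^*$. The minors of order $r+1$ of the three gradients vanish on that set, hence identically. ∎

### B. Proof of Lemma 2

Every smooth function $\ell$ generates a trajectory

$$\begin{gathered}x=\operatorname{adj}(\partial I-A)B\ell,\qquad x_\delta=0,\\ u=a(\partial)\ell,\qquad y=b(\partial)\ell,\qquad z=h(\partial)\ell.\end{gathered}\tag{A1}$$

With primes denoting evaluation at $\theta'$, the matrix

$$\mathcal M=\begin{bmatrix}a&-a'\\b&-b'\end{bmatrix}$$

is nonsingular, and $[\,h\ \ {-h'}\,]=[\,\alpha_{\theta\theta'}\ \ \beta_{\theta\theta'}\,]\mathcal M$.

Let $s_0$ be a pole of the $j$th entry of $[\,\alpha_{\theta\theta'}\ \ \beta_{\theta\theta'}\,]$, and let $e_j$ be the $j$th unit vector. Put

$$\operatorname{col}\{\ell,\ell'\}=\operatorname{Res}_{s=s_0}\mathcal M^{-1}(s)e_je^{st}.$$

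Then $\mathcal M(\partial)\operatorname{col}\{\ell,\ell'\}=0$, so the two trajectories (A1) have the same record. On the other hand,

$$z-z'=\operatorname{Res}_{s=s_0}[\,\alpha_{\theta\theta'}\ \ \beta_{\theta\theta'}\,]e_je^{st}$$

is a nonzero polynomial times $e^{s_0t}$. Its real and imaginary parts are differences of errors on real trajectories. This contradicts R3 if $\operatorname{Re}s_0\ge0$, and contradicts R4 for every $s_0$. ∎

### C. Omitted forms

Let $K=q/p\notin k$ with coprime $p,q\in\mathbb R[s,\theta]$. A *form* is a nonzero homogeneous polynomial $\pi(X,Y)$ over $k$. Its roots are the corresponding values $Y/X\in\bar k\cup\{\infty\}$. Since $K$ is transcendental over $k$, one has $\pi(p,q)\ne0$.

Call $\pi$ *omitted* if $\pi(p,q)=f(s)c(\theta)$ with $f\in k$ and $c\in\mathbb R[\theta]$. Equivalently, $\pi(p,q)$ has no mixed factor once its denominator in $s$ is cleared. Products and divisors of omitted forms are omitted.

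If $\rho,\pi$ are coprime forms with coefficients in $\mathbb R[s]$, their ideal in $\mathbb R[s,X,Y]$ contains $r(s)X^N$ and $r(s)Y^N$ for some $r\ne0$ and $N$. A common mixed factor of $\rho(p,q)$ and $\pi(p,q)$ would thus divide both $p$ and $q$, which is impossible. Consequently, for coprime forms,

$$\rho(p,q)/\pi(p,q)\in\mathbb R(\theta)[s]\quad\Longrightarrow\quad\pi\text{ is omitted}.\tag{A2}$$

**Lemma 3.** *If an omitted form has two distinct roots, then $K$ is static.*

The proof counts divisors on a curve, a device also used by Stein [16] and Bodin [17].

*Proof.* Split the form as $\pi=l_1\cdots l_d$ over a finite extension of $\mathbb C(s)$, with $l_1,l_2$ not proportional. This extension is the field of meromorphic functions on a compact connected Riemann surface. Let $Z$ be a finite subset of the surface containing the poles of $s$, the poles of the coefficients of all $l_i$, and the zeros and poles of $f$.

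Fix $\theta\in\mathbb R^m$ with $c(\theta)\ne0$. The functions $l_i(p,q)$ are holomorphic outside $Z$, and their product $fc(\theta)$ has no zero there. So their divisors are supported in $Z$. Their pole orders are bounded independently of $\theta$, because $p,q$ have bounded degree in $s$. Principal divisors have degree zero, so only finitely many divisors occur.

Functions with equal divisors are proportional. Hence $l_1(p,q)$ and $l_2(p,q)$ each lie in one of finitely many complex lines. The linear map $(p,q)\mapsto(l_1(p,q),l_2(p,q))$ is injective. Therefore $(p,q)$ lies in one of finitely many subspaces of $\mathbb C[s]^2$ of dimension at most two.

The space $\mathbb R^m$ is not a finite union of proper algebraic subsets. So one of these subspaces contains $(p,q)$ for every $\theta$, and the real span of these real vectors has dimension at most two. Thus

$$(p,q)=c_1(\theta)(p_1,q_1)+c_2(\theta)(p_2,q_2),$$

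with $p_i,q_i\in\mathbb R[s]$ and $c_i\in\mathbb R[\theta]$. As $K\notin k$, it is a function of degree one of $c_2/c_1$. ∎

### D. Proof of Proposition 1

(i) Apply Appendix C to $W=q/p$. The stated condition means that some linear form $l$ is omitted. If $l(p,q)=fc$, choose $\bar l\in\{X,Y\}$ not proportional to $l$. Then $K=\bar l(p,q)/c$ is a polynomial in $s$ and a function of degree one of $W$, so $W$ is flat. Conversely, the block $K$ of a flat plant equals $\bar l(p,q)/l(p,q)$ for independent linear forms $\bar l,l$. Then $l$ is omitted by (A2).

(ii) Suppose that $W=g(K)$ with $d=\deg g\ge2$ and $K=q_1/p_1$ in lowest terms. If $K$ were static, then $\nabla W$ would be a multiple of $\nabla\kappa$ for some $\kappa\in\mathbb R(\theta)$. All ratios $n_i/n_j$ would then be independent of $s$. So $K$ is not static.

Write $g(Y/X)=G_1/G_0$ with coprime forms of degree $d$ over $\mathbb R[s]$. Then $G_0(p_1,q_1)=rp$ and $G_1(p_1,q_1)=rq$, where the polynomial $r$ has no mixed factor. Let $H$ be the Jacobian determinant of $(G_0,G_1)$ in $(X,Y)$. Euler's identity gives

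$$d\,r^2(p\nabla q-q\nabla p)=H(p_1,q_1)\,(p_1\nabla q_1-q_1\nabla p_1).$$

The form $H$ has degree $2d-2$. Its roots are the critical points of $g$, each with multiplicity at most $d-1$. So it has two distinct roots. By Lemma 3, $H(p_1,q_1)$ has a mixed factor. This factor divides every $n_i$, a contradiction. ∎

### E. Proof of Theorem 1

In both parts of the theorem $W$ is not static.

*Step 1: $V\in k(W)$.* By Lemma 1 and the Jacobian criterion, $k(W,V)$ has transcendence degree one over $k$. The extended Lüroth theorem [18, Ch. 1] states that every field between $k$ and $k(\theta_1,\dots,\theta_m)$ of transcendence degree one over $k$ is generated by one element. Hence

$$k(W,V)=k(K),\qquad W=g(K),\qquad V=\eta(K),$$

with $k(g,\eta)=k(w)$. If $W$ is not composite, then $\deg g=1$, as required.

Now let R4 hold, and suppose that $d=\deg g\ge2$. If $K$ is static, replace it by a generator in $\mathbb R(\theta)$. Write $K=q/p$ in lowest terms.

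The map $w\mapsto(g(w),\eta(w))$ is birational onto its image. So all but finitely many $w_0\in k$ have the following properties:

- $g(w_0)$ and $\eta(w_0)$ are finite;
- $w_0$ is a simple root of $g-g(w_0)$;
- $\eta\ne\eta(w_0)$ at every other root of $g-g(w_0)$ in $\bar k\cup\{\infty\}$.

On any open set of parameters, $K(\cdot,\theta)$ takes infinitely many values in $k$. Choose two parameters in $\Theta$ at which the identities above can be specialized, whose values $K_1,K_2$ have these properties, and for which $W_1\ne W_2$. Here $W_i=g(K_i)$ and $V_i=\eta(K_i)$.

Write $g(Y/X)=G_1/G_0$ with coprime forms, and define forms $\pi_i$ of degree $d-1$ by

$$G_1-W_iG_0=(Y-K_iX)\pi_i.$$

By Lemma 2, $(V-V_i)/(W-W_i)\in\mathbb R(\theta)[s]$. By the choice of $K_i$, the form $\pi_i$ divides the reduced denominator of $(\eta-V_i)/(g-W_i)$. So $\pi_i$ is omitted, by (A2).

Since $W_1\ne W_2$, the forms $\pi_1,\pi_2$ have no common root. Lemma 3, applied to $\pi_1\pi_2$, shows that $K$ is static. By the choice of generator, $p,q\in\mathbb R[\theta]$ and $K_i\in\mathbb R$. Then

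$$\frac{W-W_1}{W-W_2}=\frac{(q-K_1p)\,\pi_1(p,q)}{(q-K_2p)\,\pi_2(p,q)}$$

is a function of $s$ times a function of $\theta$. This makes $W$ static, a contradiction.

*Step 2: the poles of $V$.* The case $V=0$ is trivial. Take now $K=W$ in case (i), and the given polynomial block in case (ii). Write $K=q/p$ in lowest terms. Then $K$ is not static, and $W=l_1(p,q)/l_0(p,q)$ for linear forms over $\mathbb R[s]$.

For every $j\geq0$, the difference $C^{\rm T}A^jT-s^jW$ is a polynomial in $s$. Inverting the observability matrix over $\mathbb R(\theta)$ gives

$$V=M_0+M_1W,\qquad M_0,M_1\in\mathbb R(\theta)[s].$$

Hence $l_0(p,q)V\in\mathbb R(\theta)[s]$. By Step 1,

$$l_0(p,q)V=\rho(p,q)/\pi(p,q)$$

for coprime forms with $\deg\rho=\deg\pi+1$. By (A2), $\pi$ is omitted. By Lemma 3 it has at most one distinct root. So, up to a factor in $k$, $\pi=l^j$ for a linear form $l$ over $k$ and some $j\ge0$.

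In case (i), no linear form is omitted, by Proposition 1(i). Thus $j=0$ and $\rho$ is linear. Expressing $\rho$ through $l_0$ and $l_1$ gives (4).

In case (ii), $p$ depends on $\theta$ alone, so $X$ is omitted. Lemma 3, applied to $X\pi$, shows that $\pi$ is proportional to $X^j$. Then $V$ equals $\rho(1,K)/l_0(1,K)$ up to a factor in $k$, which is (6). ∎

### F. Proof of Theorem 2

Put $\sigma=s^2$, and let $J_1,\dots,J_4$ be the rows of $J$. Say that $F\in\mathbb R(\theta)[s]$ has *weight* $e\in\mathbb Z$ if

$$(eF,\nabla F)=\sum_{j=1}^4F_jJ_j\tag{A3}$$

for some $F_j\in\mathbb R(s,\theta)$. These coefficients are unique, since $J$ has rank 4.

*Step 1: if $F\ne0$, the $F_j$ are polynomials in $s$ of degree less than $\deg F$.* By compactness of the Riemann sphere, the rank conditions of Hypothesis 1 hold for all $\theta$ near $\theta_0$. Fix such a $\theta$ at which the $F_j$ can be specialized. Full rank at every finite $s$ shows that $F_j(\cdot,\theta)$ has no finite pole. Full rank at infinity shows that $F_js^{2d_j}=O(s^{\deg F})$. The claim follows because $d_j\ge1$.

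*Step 2: each $F_j$ has weight $e-1$.* Introduce a variable $\tau$, and let $\mathrm d$ be the exterior derivative in $(\tau,\theta)$. Equation (A3) is equivalent to

$$\mathrm d(\tau^eF)=\sum_j\tau^{e-1}F_j\,\mathrm d(\tau v_j).$$

Applying $\mathrm d$ gives $\sum_j\mathrm d(\tau^{e-1}F_j)\wedge\mathrm d(\tau v_j)=0$. The four forms $\mathrm d(\tau v_j)$ are independent. Wedging with three of them shows that each $\mathrm d(\tau^{e-1}F_j)$ lies in their span (Cartan's lemma). This is the claim.

*Step 3: only zero has negative weight.* Otherwise, take a nonzero $F$ of least degree among all functions of negative weight. The first component of (A3) reads $eF=\sum_jF_jv_j$, so some $F_j\ne0$. By Steps 1 and 2, it has negative weight and smaller degree, a contradiction.

*Step 4: conclusion.* Write $[F]=(F,\nabla F)$. The rows $[a],[b],[a^*],[b^*]$ are obtained from the $J_j$ by an invertible matrix over $k$. By Lemma 1, $\nabla V=\mu\nabla W+\nu\nabla W^*$ for some $\mu,\nu\in\mathbb R(s,\theta)$. Using $h=aV$ and $b=aW$, one gets

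$$[h]=(V-\mu W)[a]+\mu[b]+\frac{\nu a}{a^*}\bigl([b^*]-W^*[a^*]\bigr).\tag{A4}$$

Thus $h$ has weight 1, and its coefficients $h_j$ in (A3) have weight 0. The coefficients of each $h_j$ have weight $-1$ and vanish by Step 3. Hence $\nabla h_j=0$.

It follows that all four coefficients in (A4) belong to $k$. In particular, (4) holds with $\beta=\mu$ and $\alpha=V-\mu W$. ∎

### G. Proof of Theorem 3

By (4), the identity

$$\chi h=N_ua+N_yb\tag{A5}$$

holds at every $\theta\in\Theta$, and the functions in Lemma 2 equal $\alpha,\beta$. So $\chi$ is Hurwitz under R3, and $\chi=1$ under R4.

(i) Take any trajectory $(u,y,z)$ of a plant $\theta$, with any disturbance. By Assumption 2, some $\theta'$ has a different transfer function. The equation

$$\mathcal M(\partial)\operatorname{col}\{\ell,\ell'\}=-\operatorname{col}\{u,y\}$$

has a smooth solution: solve it with the scalar operator $(\det\mathcal M)(\partial)$ in place of $\mathcal M(\partial)$, and apply $(\operatorname{adj}\mathcal M)(\partial)$.

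Add the trajectory (A1) generated by $\ell$ to the given one. The sum has the same record as the trajectory of the plant $\theta'$ generated by $\ell'$. By R3,

$$w:=z+h(\partial)\ell-h'(\partial)\ell'\to0.$$

By (A5),

$$\chi(\partial)w=\chi(\partial)z-N_u(\partial)u-N_y(\partial)y=:e.$$

Every solution of (5) satisfies $\chi(\partial)\tilde z=-e$. So $\chi(\partial)(\tilde z+w)=0$, and therefore $\tilde z\to0$.

Substituting the state equations expresses $e$ as a linear functional of $(x,x_\delta)$ plus a differential polynomial in $u$. By (A5), the transfer function from $u$ to $e$ is zero. Its strictly proper and polynomial parts vanish separately, so $e$ is a free response of (2). Thus $\tilde z$ is an exponential polynomial tending to zero, and it decays exponentially.

(ii) Under R4, $\tilde z=-w$ is an exponential polynomial that is $O(e^{-\lambda t})$ for every $\lambda$. Hence it is zero.

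(iii) Fix $\theta,\theta'$ with $W\ne W'$, and the constants $\varepsilon,M$ belonging to $\theta$. For large $\omega$, take the sinusoidal trajectories of both plants with

$$u=\operatorname{Re}\frac{\varepsilon e^{i\omega t}}{W'(i\omega)-W(i\omega)}.$$

Then $y'=y+\varepsilon\cos\omega t$ and $z'-z=\varepsilon\operatorname{Re}(\beta(i\omega)e^{i\omega t})$.

The estimate formed from $(u,y')$ converges to $z'$. By noise tolerance, it also stays asymptotically within $M$ of $z$. So $|\beta(i\omega)|\le M/\varepsilon$ for all large $\omega$. Thus $\beta$ is proper, and so is $\alpha=V-\beta W$. A proper stable filter has finite gain for bounded noise, which together with (i) gives noise tolerance. ∎

### H. Proof of Theorem 4

Controllability implies that $1$ and the entries of $T$ are linearly independent over $\mathbb R$. So every $\varphi_i\ne0$. Differentiating $(sI-A)T=B$ gives

$$\nabla T=(sI-A)^{-1}[P_1\ \cdots\ P_m]\operatorname{diag}\{\varphi_i\}.$$

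By Lemma 1, this matrix has rank at most one under R2 or R3, and at most two under R1. This proves (i) and the first claim of (ii).

Suppose that R1 holds and the rank is two. Let the nonzero columns of $\bar P\in\mathbb R^{2\times m}$ be the coordinates of the $P_i$ in a basis of their span. The row space of $\bar P\operatorname{diag}\{\varphi_i\}$ equals the span of $\nabla W,\nabla W^*$, so it is invariant under $s\mapsto-s$. Hence

$$\bar P\operatorname{diag}\{\varphi_i^*/\varphi_i\}=\Lambda\bar P$$

for a $2\times2$ matrix $\Lambda$ over $\mathbb R(s,\theta)$. Every $\varphi_i^*/\varphi_i$ is an eigenvalue of $\Lambda$. If $m\ge3$, two of them coincide, and the corresponding ratio $\varphi_i/\varphi_j$ is even. This completes (ii).

For (iii), part (i) gives a scalar $\psi\in\mathbb R(s,\theta)$ with

$$S\operatorname{col}\{T,\psi\}=\operatorname{col}\{B_0,W\}.$$

Assumption 2 implies $C^{\rm T}(sI-A_0)^{-1}P\ne0$, so $\det S\ne0$. Thus $T=\alpha+\beta W$, where $\alpha$ and $\beta$ are the first $n$ rows of

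$$S^{-1}\operatorname{col}\{B_0,0\}\quad\text{and}\quad S^{-1}\operatorname{col}\{0,1\}.$$

By Theorem 3, these rows have no poles with $\operatorname{Re}s\ge0$. Neither do the last rows, because their products with $P$ equal $(sI-A_0)\alpha-B_0$ and $(sI-A_0)\beta$.

Let $[\,\xi^{\rm T}\ \ \zeta\,]S(s_0)=0$ with $\operatorname{Re}s_0\ge0$. Multiplying by the two columns above gives $\xi^{\rm T}B_0=0$ and $\zeta=0$. Hence also $\xi^{\rm T}(s_0I-A_0)=0$ and $\xi^{\rm T}P=0$. So $\xi^{\rm T}[\,s_0I-A(\theta)\ \ B(\theta)\,]=0$ for every $\theta$, and controllability gives $\xi=0$. Therefore $\det S$ is Hurwitz.

Finally,

$$\beta=\frac{(sI-A_0)^{-1}P}{C^{\rm T}(sI-A_0)^{-1}P}$$

is proper only if $C^{\rm T}P\ne0$. Theorem 3(iii) completes the proof. ∎
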